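# Simultaneous Comparison of the Fundamental Polynomials, and the Bernstein–Erdős Characterization for Every Normalized Lattice Norm

Claude

*Autonomous unpublished manuscript*

Take two different systems of equally many nodes on an interval, both containing the endpoints. We show that inside some pair of corresponding subintervals, after a single change of variable, every Lagrange fundamental polynomial of the first system is smaller in modulus than its counterpart for the second. Consequently, equioscillation still characterizes the optimal nodes when the sum in the Lebesgue function is replaced by any lattice norm in which the coordinate vectors have norm one. For the sums $\sum_k|l_k|^p$, $0<p<2$, we also obtain the strict inequalities of Erdős and strong uniqueness. These results hold on the circle and on circular arcs as well. In contrast, the lower inequality of Erdős fails in a four-dimensional Müntz space containing the constants.

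## 1. INTRODUCTION

Bernstein [1] conjectured that the Lebesgue function of an optimal system of interpolation nodes has equal local maxima. Erdős [5] added that the local maxima of every other system straddle the optimal value. Both conjectures were proved by Kilgore [8] and by de Boor and Pinkus [2]. Shi [16] asked which extremal problems behave in this way. He showed that it suffices to have a growth condition together with the nonvanishing of all maximal minors of the Jacobian matrix of the local maxima.

We show that in Lagrange interpolation the phenomenon depends neither on summing the moduli of the fundamental polynomials nor on the Jacobian condition. It comes from an inequality satisfied by all the fundamental polynomials at once. We also show that the space of interpolants, unlike the norm, cannot be changed freely.

Let $n\geqslant1$, let $[a,b]$ be a compact interval, and put

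$$X:=\{\mathbf x=(x_1,\dots,x_n):\ a=:x_0<x_1<\dots<x_n<x_{n+1}:=b\},$$

$$I_i(\mathbf x):=[x_{i-1},x_i],\qquad \|\mathbf x\|:=\max_j|x_j|.$$

There are $N=n+2$ nodes. For $0\leqslant k\leqslant N-1$ and $s\geqslant 0$ write

$$l_k(\mathbf x;t):=\prod_{\substack{0\leqslant j\leqslant N-1\\ j\ne k}}\frac{S(t-x_j)}{S(x_k-x_j)},\qquad l_{k,s}(\mathbf x;t):=|S(t-x_k)|^s\,|l_k(\mathbf x;t)|, \tag{1.1}$$

where for the present $S(t)=t$. Thus $l_{k,0}=|l_k|$.

By a *gauge* we mean a continuous function $G:[0,\infty)^N\to[0,\infty)$ that is positively homogeneous of degree one, nondecreasing in each variable, and equal to $1$ at each coordinate unit vector. Every normalized lattice norm is a gauge, and so is $G_p(z):=(\sum z_k^p)^{1/p}$ for every $p>0$. No smoothness, convexity or symmetry is required. Define

$$L(\mathbf x;t):=G\bigl(l_{0,s}(\mathbf x;t),\dots,l_{N-1,s}(\mathbf x;t)\bigr),$$

$$f_i(\mathbf x):=\max_{t\in I_i(\mathbf x)}L(\mathbf x;t),\qquad f(\mathbf x):=\max_{1\leqslant i\leqslant n+1}f_i(\mathbf x).$$

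At the nodes $L$ takes the value $\lambda_0$, where $\lambda_0=1$ if $s=0$ and $\lambda_0=0$ if $s>0$. Hence $f_i\geqslant\lambda_0$.

THEOREM 1. *Let $G$ be a gauge and let $0\leqslant s\leqslant2$. Then:*

(a) *$f$ has exactly one minimizer $\mathbf y$ in $X$;*

(b) *$\mathbf y$ is the only point of $X$ at which $f_1=f_2=\dots=f_{n+1}$;*

(c) *every $\mathbf x\in X\setminus\{\mathbf y\}$ satisfies*

$$\min_i f_i(\mathbf x)\leqslant f(\mathbf y)<\max_i f_i(\mathbf x); \tag{1.2}$$

(d) *if $f(\mathbf y)>\lambda_0$, then both inequalities in (1.2) are strict, and for some $\gamma^*>0$*

$$f(\mathbf x)\geqslant f(\mathbf y)+\gamma^*\|\mathbf x-\mathbf y\|,\qquad \mathbf x\in X; \tag{1.3}$$

(e) *for any distinct $\mathbf u,\mathbf v\in X$ there is an index $i$ with either $f_i(\mathbf u)<f_i(\mathbf v)$ or $f_i(\mathbf u)=f_i(\mathbf v)=\lambda_0$.*

*The condition $f(\mathbf y)>\lambda_0$ holds whenever $s>0$, and whenever $G=G_p$ with $0<p<2$. If it fails, then $\mathbf y$ is the Fekete system, which maximizes $\prod_{j<k}S(x_k-x_j)$.*

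Theorem 1 is a consequence of the following comparison theorem, in which no gauge appears.

THEOREM 2. *For each $\mathbf u\in X$ there is a constant $\gamma(\mathbf u)>0$ with the following property. Given $\mathbf v\in X\setminus\{\mathbf u\}$, one can find an index $i$ with $|I_i(\mathbf u)|<|I_i(\mathbf v)|$ and an increasing homeomorphism $\varphi$ of $I_i(\mathbf u)$ onto $I_i(\mathbf v)$ such that*

$$|l_k(\mathbf u;t)|<|l_k(\mathbf v;\varphi(t))|,\qquad k=0,1,\dots,N-1, \tag{1.4}$$

*at every interior point $t$ of $I_i(\mathbf u)$. More precisely, let $\delta(t)$ be the distance from $t$ to the nearer end of $I_i(\mathbf u)$. Then for all $k$ and all $s\in[0,2]$,*

$$l_{k,s}(\mathbf v;\varphi(t))\geqslant\bigl(1+\gamma(\mathbf u)\,\delta(t)^2\,\|\mathbf v-\mathbf u\|\bigr)\,l_{k,s}(\mathbf u;t). \tag{1.5}$$

We call the setting described so far the *algebraic case*. If instead $S(t)=2\sin(t/2)$ in (1.1), then $|l_k(\mathbf x;t)|$ is the modulus at $e^{\mathrm it}$ of the $k$th fundamental polynomial for the nodes $e^{\mathrm ix_j}$. For odd $N$ the $l_k$ are also the fundamental functions of trigonometric interpolation. This choice of $S$ gives two more settings:

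- the *arc case*, in which $b-a<2\pi$ and $N=n+2$;
- the *periodic case*, in which $b-a=2\pi$, the points $a$ and $b$ count as one node, and $N=n+1$.

THEOREM 3. *Theorems 1 and 2 hold in the arc case and in the periodic case. Moreover, in the periodic case:*

(a) *if $G$ is invariant under cyclic permutations, then $\mathbf y$ is the equally spaced system;*

(b) *if $\mathbf x$ is not equally spaced, then for some $i$ and some $t\in I_i(\mathbf x)$, with indices taken modulo $N$,*

$$|l_{i+k}(\mathbf x;t)|>\frac1{N\sin\frac{(2k+1)\pi}{2N}},\qquad k=0,1,\dots,N-1, \tag{1.6}$$

*and for another such pair $i,t$ all $N$ inequalities are reversed.*

Kilgore and Cheney [10] proved that equioscillating nodes exist for Haar spaces containing the constants. Kilgore [9] proved the Bernstein–Erdős characterization for certain spaces of incomplete polynomials. Our last result limits such extensions.

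THEOREM 4. *There are integers $1<m_1<m_2$ with the following property. Let $[a,b]=[0,1]$ and $n=2$, and let $f_i(\mathbf x)$ be the maximum on $I_i(\mathbf x)$ of the ordinary Lebesgue function of interpolation from $\operatorname{span}\{1,t,t^{m_1},t^{m_2}\}$. Then some $\mathbf u,\mathbf v\in X$ satisfy $\max_i f_i(\mathbf u)<\min_i f_i(\mathbf v)$.*

For $s=0$ and $G=G_1$, Theorem 1 is the theorem of [2, 8], with (1.3) due to Shi [16]. The corresponding periodic problems were solved in [2, 4]. For $s=0$ and $G=G_p$ with $p\geqslant2$, the minimizer is given by Fejér's theorem [7] that $\sum l_k^2\leqslant1$ on $[a,b]$ for the Fekete system. According to [16], the characterization was confirmed for a Lebesgue function type sum in [15]. We have not seen that paper, and it may contain further particular cases of Theorem 1. Results resembling Theorem 1(e) for sums of translates appear in [6]. To our knowledge, neither Theorem 2 nor the treatment of general gauges has appeared before.

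The Jacobian condition of [16] is actually false when $s=0$, $G=G_p$ and $p>1$. To see this, let $x_1\to a$ while the other nodes stay apart, and put $\theta=(t-a)/(x_1-a)$. Then $\sum|l_k|^p$ equals $1$ at $\theta=0,1$ and tends to $(1-\theta)^p+\theta^p$ in $C^1[0,1]$. Hence $f_1\equiv1$ on a nonempty open subset of $X$. Szokol [17] found a similar degeneracy in the outer intervals for the exponential and Hermite weights. It was overcome for the ordinary Lebesgue functions of those weights in [13, 14].

Our proofs use none of these results. We introduce coordinates $H_1,\dots,H_{n+1}$ on the set of node polynomials, with the property that raising $H_m$ enlarges every fundamental polynomial on every interval other than $I_m$. The nodes and the variable $t$ move together by a differential equation of Löwner's type [11], and the gain comes from the positivity of the Löwner kernel [12]. As in [2, 16], we pass from local to global statements by the following classical result.

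THEOREM A (see [3]). *Let $U,W\subset\mathbb R^d$ be nonempty open convex sets, and let $F:U\to W$ be a local homeomorphism under which inverse images of compact sets are compact. Then $F$ is a homeomorphism of $U$ onto $W$.*

Section 2 constructs the coordinates, and Section 3 derives the theorems.

## 2. AUXILIARY LEMMAS

In this section we treat the algebraic and periodic cases together. Put $\beta=1$ in the first and $\beta=0$ in the second. Let $\kappa:=S'/S$, so that $\kappa(t)$ is $1/t$ or $\frac12\cot(t/2)$. In both cases

$$\kappa(\xi-z)-\kappa(\xi-w)=\frac{S(z-w)}{S(\xi-z)S(\xi-w)}, \tag{2.1}$$

$$[\kappa(\xi-z)-\kappa(\xi-w)]\,\kappa(z-w)=\kappa(\xi-z)\kappa(\xi-w)+\frac{1-\beta}4,\qquad -\kappa'=\kappa^2+\frac{1-\beta}{4}. \tag{2.2}$$

Let $\Omega$ be the set of functions

$$\omega(z)=c\prod_{j=0}^{N-1}S(z-x_j),\qquad \mathbf x\in X,\quad c>0.$$

We identify $\Omega$ with $X\times(0,\infty)\subset\mathbb R^{n+1}$. Define $H=(H_1,\dots,H_{n+1})$ on $\Omega$ by

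$$H_i(\omega):=\frac1\pi\operatorname{Im}\int_t^{t+\mathrm i\infty}\frac{dz}{\omega(z)^2},\qquad x_{i-1}<t<x_i. \tag{2.3}$$

Since $\omega$ is real on $I_i$, Cauchy's theorem shows that $H_i$ does not depend on $t$. The map $H$ is smooth, and

$$H(\alpha\omega)=\alpha^{-2}H(\omega),\qquad\alpha>0. \tag{2.4}$$

Given $\omega\in\Omega$ and $\mathbf h\in\mathbb R^{n+1}$, put $\rho(\xi):=h_m\,\omega(\xi)^2$ for $\xi\in I_m$, and

$$A:=\int_a^b\frac{\rho(\xi)\,d\xi}{(\xi-a)(b-\xi)}\quad\text{if }\beta=1,\qquad A:=\frac14\int_a^b\rho(\xi)\,d\xi\quad\text{if }\beta=0.$$

Call a point $z$ *admissible* if $\operatorname{Im}z>0$, or $z$ is a node, or $z$ lies in an interval $I_i$ with $h_i=0$. For admissible $z,w$ let

$$V(z):=\int_a^b\kappa(\xi-z)\rho(\xi)\,d\xi+\beta Az+B,$$

$$K(z,w):=A+\int_a^b\kappa(\xi-z)\kappa(\xi-w)\rho(\xi)\,d\xi,$$

where the real constant $B$ is chosen so that $V(a)=0$.

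If $z$ is real and admissible and $\rho(\xi)\neq0$, then some node is at least as close to $\xi$ as $z$ is. (In the periodic case, distances are taken modulo $2\pi$.) Therefore

$$|\omega(\xi)\kappa(\xi-z)|\leqslant\max_{[a,b]}|\omega'|. \tag{2.5}$$

So the integrals converge absolutely, and $V$ is continuous on the closed interval $I_i$ whenever $h_i=0$. By (2.2),

$$[V(z)-V(w)]\,\kappa(z-w)=K(z,w),\qquad V'(z)=K(z,z). \tag{2.6}$$

The first formula holds when $S(z-w)\ne0$, and the second when $z$ is not a node. We also have $V(b)=0$: in the algebraic case because $K(a,b)=0$, and otherwise by periodicity.

Put $\nu:=N-\beta/2$, and let $T_\omega\mathbf h$ be the tangent vector to $\Omega$ at $\omega$ given by

$$\dot x_j=V(x_j),\qquad \dot c=-\nu Ac. \tag{2.7}$$

It depends linearly on $\mathbf h$. The first equation in (2.7) is also valid for the fixed nodes $a$ and $b$. A dot will denote differentiation along $T_\omega\mathbf h$.

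LEMMA 1. *At every admissible point $z$ other than a node,*

$$\dot\omega(z)+V(z)\,\omega'(z)=\tfrac12V'(z)\,\omega(z). \tag{2.8}$$

*At the moving nodes,*

$$\bigl(\log|\omega'(x_k)|\bigr)^{\displaystyle\cdot}=-\tfrac12K(x_k,x_k). \tag{2.9}$$

*Proof.* Let $z$ be any admissible point. We use $\sum_j\kappa(\xi-x_j)=\omega'(\xi)/\omega(\xi)$ and integrate by parts on each $I_m$ with $h_m\ne0$. The boundary terms vanish, even when $z$ is a node, because $\omega^2$ has double zeros. By (2.2),

$$\begin{aligned}\sum_{j=0}^{N-1}K(z,x_j)&=NA+\sum_{m:\,h_m\neq0}h_m\int_{I_m}\kappa(\xi-z)\,\omega(\xi)\omega'(\xi)\,d\xi\\&=NA-\frac12\int_a^b\kappa'(\xi-z)\rho(\xi)\,d\xi\\&=NA+\frac12\,[K(z,z)-\beta A].\end{aligned}$$

That is,

$$\frac{\dot c}{c}+\sum_{j=0}^{N-1}K(z,x_j)=\frac12K(z,z). \tag{2.10}$$

If $z$ is not a node, then by (2.6) and (2.7) the left side equals $(\dot\omega+V\omega')(z)/\omega(z)$. This gives (2.8).

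Next, $\omega'(x_k)=c\prod_{j\ne k}S(x_k-x_j)$. Hence the left side of (2.9) equals $\dot c/c+\sum_{j\neq k}K(x_k,x_j)$, and (2.9) follows from (2.10) with $z=x_k$. ∎

LEMMA 2. *The derivative of $H$ at $\omega$ is invertible, and its inverse is $T_\omega$.*

*Proof.* In the upper half-plane, (2.8) can be written as

$$(\omega^{-2})^{\displaystyle\cdot}=-(V\omega^{-2})'.$$

Fix $t\in(x_{i-1},x_i)$ and differentiate (2.3) under the integral sign. Since $V\omega^{-2}\to0$ at $t+\mathrm i\infty$, we get

$$\dot H_i=\frac1\pi\lim_{\varepsilon\downarrow0}\operatorname{Im}\frac{V(t+\mathrm i\varepsilon)}{\omega(t+\mathrm i\varepsilon)^2}.$$

The density $\rho$ is smooth near $t$. By the Sokhotski–Plemelj formula, $V(t+\mathrm i0)$ exists and has imaginary part $\pi\rho(t)=\pi h_i\omega(t)^2$. Thus $\dot H_i=h_i$ for every $i$. So $T_\omega$ is a right inverse of the derivative, and hence its inverse, since both act on $\mathbb R^{n+1}$. ∎

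LEMMA 3. *The map $H$ is a diffeomorphism of $\Omega$ onto $(0,\infty)^{n+1}$.*

*Proof.* Take $\mathbf h=H(\omega)$. By (2.4) and Lemma 2, the vector $T_\omega\mathbf h$ is given by $\dot{\mathbf x}=0$, $\dot c=-c/2$. Hence

$$V(x_j)=0\quad\text{for all }j,\qquad A=\frac1{2\nu}>0. \tag{2.11}$$

Let $h(\xi)$ be the step function equal to $H_m(\omega)$ inside $I_m$, and fix $j$ with $1\leqslant j\leqslant n$. In the algebraic case, form the second divided difference of $V$ at $a,x_j,b$. In the periodic case, apply (2.1) to $V(x_j)-V(a)$. In both cases (2.11) gives

$$\int_a^bh(\xi)\,\omega(\xi)\,q(\xi)\,d\xi=0 \tag{2.12}$$

for $q(\xi)=\prod_{1\leqslant m\leqslant n,\ m\ne j}S(\xi-x_m)$.

Let $\mathcal Q$ be the space of polynomials of degree at most $n-1$ in the algebraic case. In the periodic case, let it be the space of homogeneous polynomials of degree $n-1$ in $\cos(\xi/2)$ and $\sin(\xi/2)$. This space has dimension $n$ and does not depend on $\omega$. The $n$ products above belong to $\mathcal Q$, and evaluation at $x_1,\dots,x_n$ shows that they are independent. So (2.12) holds for all $q\in\mathcal Q$.

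A piecewise continuous function that is orthogonal to $\mathcal Q$ and not almost everywhere zero has at least $n$ sign changes in $(a,b)$. Indeed, if its only sign changes were at $\zeta_1,\dots,\zeta_d$ with $d<n$, it could not be orthogonal to

$$S(\xi-a)^{n-1-d}\prod_{j=1}^dS(\xi-\zeta_j)\in\mathcal Q.$$

This applies to $h\omega$, which is nonzero because $A\neq0$. There are only $n+1$ intervals, and $\omega$ alternates in sign on them. So all the $H_m(\omega)$ are nonzero and have the same sign. They are positive because $A>0$.

It remains to check the compactness hypothesis of Theorem A. Suppose that $H(\omega_\mu)$ converges to a point of $(0,\infty)^{n+1}$. Along a subsequence, the nodes of $\omega_\mu$ converge to a point $\bar{\mathbf x}$ in the closure of $X$. Divide (2.12) by the factor $c_\mu$ of $\omega_\mu$ and let $\mu\to\infty$. We find that $\bar h(\xi)\prod_jS(\xi-\bar x_j)$ is orthogonal to $\mathcal Q$, for some positive step function $\bar h$.

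The product must therefore change sign $n$ times in $(a,b)$, which forces $\bar{\mathbf x}\in X$. Then $c_\mu^2=H_1(\omega_\mu/c_\mu)/H_1(\omega_\mu)$ has a finite positive limit, so the subsequence converges in $\Omega$. Lemma 2 and Theorem A complete the proof. ∎

LEMMA 4. *Let $\omega_0\in\Omega$, and let $\mathbf h\geqslant0$, $\mathbf h\neq0$, $h_i=0$. For $r\geqslant0$ put*

$$\omega_r:=H^{-1}\bigl(H(\omega_0)+r\mathbf h\bigr),$$

*and let $\mathbf x(r)$ and $\rho_r$ be the corresponding nodes and density. Then $|I_i(\mathbf x(r))|$ is strictly increasing in $r$. Moreover, there are increasing homeomorphisms $\varphi_r$ of $I_i(\mathbf x(0))$ onto $I_i(\mathbf x(r))$, with $\varphi_0$ the identity, such that*

$$\frac{d}{dr}\log l_{k,s}\bigl(\mathbf x(r);\varphi_r(t)\bigr)\geqslant\frac{\delta(t)^2}{5(b-a)^4}\int_a^b\rho_r(\xi)\,d\xi \tag{2.13}$$

*for all $k$, all $s\in[0,2]$ and all interior points $t$ of $I_i(\mathbf x(0))$. Here $\delta(t)$ is the distance from $t$ to the nearer end of that interval.*

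*Proof.* By Lemmas 2 and 3, the path $\omega_r$ is well defined and has velocity $T_{\omega_r}\mathbf h$. Let $V_r$ be the associated function $V$. For $r$ in a bounded range, (2.5) and (2.6) give a constant $M$ with

$$0<V_r'\leqslant M\quad\text{inside }I_i(\mathbf x(r)).$$

In particular, $\dot x_i-\dot x_{i-1}=V_r(x_i)-V_r(x_{i-1})>0$.

Consider the equation $\dot\tau=V_r(\tau)$ in the region $x_{i-1}(r)<\tau<x_i(r)$, where its right side is smooth. Along a solution, the logarithmic derivatives of $\tau-x_{i-1}$ and $x_i-\tau$ lie in $(0,M]$. So no solution reaches either side of the region, forward or backward in time, and both distances increase with $r$. The flow is therefore an increasing bijection between the open intervals. Its extension to the endpoints is $\varphi_r$.

Put $\tau=\varphi_r(t)$. We have

$$l_{k,s}(\mathbf x;\tau)=\frac{|\omega(\tau)|}{|\omega'(x_k)|}\,|S(\tau-x_k)|^{s-1}.$$

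Write $P(\xi)=\kappa(\xi-\tau)$ and $P_k(\xi)=\kappa(\xi-x_k)$. By Lemma 1 and (2.6), the left side of (2.13) equals

$$\begin{aligned}&\tfrac12K(\tau,\tau)+\tfrac12K(x_k,x_k)+(s-1)K(\tau,x_k)\\&\qquad=sA+\frac{2-s}{4}\int_a^b(P-P_k)^2\rho_r\,d\xi+\frac s4\int_a^b(P+P_k)^2\rho_r\,d\xi.\end{aligned} \tag{2.14}$$

For $0\leqslant s\leqslant2$ all three terms on the right are nonnegative.

To bound the sum from below, put

$$E:=\frac{S(\tau-x_k)^2}{(b-a)^4}\int_a^b\rho_r\,d\xi.$$

Since $|S|\leqslant b-a$ on $[a-b,b-a]$, formula (2.1) gives $\int(P-P_k)^2\rho_r\geqslant E$. Also $A\geqslant(b-a)^{-2}\int\rho_r\geqslant E$. Hence (2.14) is at least $E/2$. Finally, $\tau$ stays at distance at least $\delta(t)$ from all the nodes, so $|S(\tau-x_k)|\geqslant2\delta(t)/\pi$. Since $2/\pi^2>1/5$, this proves (2.13). ∎

## 3. PROOFS OF THEOREMS

We prove Theorems 2 and 1 in all three settings.

3.1. *Proof of Theorem* 2. Consider first the algebraic and periodic cases. Let $\omega_0\in\Omega$ have nodes $\mathbf u$ and $c=1$. By Lemma 3 and (2.4), we can choose $\omega^*\in\Omega$ with nodes $\mathbf v$ so that $H_m(\omega^*)\geqslant H_m(\omega_0)$ for all $m$, with equality for some $m=i$. Since $H$ is injective,

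$$H(\omega^*)=H(\omega_0)+R\mathbf h,\qquad R>0,\quad\mathbf h\geqslant0,\quad\max_mh_m=1,\quad h_i=0.$$

Apply Lemma 4, in which now $\omega_R=\omega^*$, and take $\varphi=\varphi_R$. This gives $|I_i(\mathbf u)|<|I_i(\mathbf v)|$ and (1.4).

The map $H^{-1}$ is Lipschitz on the cube $H(\omega_0)+[0,1]^{n+1}$, and it carries this cube to a compact subset of $\Omega$. Also $\|\mathbf v-\mathbf u\|\leqslant b-a$. Hence there are positive constants $C_1,C_2$, depending only on $\mathbf u$, such that

$$\|\mathbf v-\mathbf u\|\leqslant C_1\min(R,1),\qquad\int_a^b\rho_r\,d\xi\geqslant C_2\quad(0\leqslant r\leqslant1).$$

Integrating (2.13) over $[0,R]$ and using $e^x\geqslant1+x$, we obtain (1.5) with $\gamma(\mathbf u)=C_2/(5C_1(b-a)^4)$.

In the arc case, regard $(u_1,\dots,u_n,b)$ and $(v_1,\dots,v_n,b)$ as periodic systems on $[a,a+2\pi]$. This does not change the functions (1.1). The additional interval $[b,a+2\pi]$ has the same length for both systems, so it cannot be the interval supplied by the periodic case. Hence $i\leqslant n+1$, as required. ∎

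3.2. *Proof of Theorem* 1. We begin with (e). Let $i$ and $\varphi$ be given by Theorem 2. Since $G$ is monotone and homogeneous,

$$L(\mathbf v;\varphi(t))\geqslant\bigl(1+\gamma(\mathbf u)\,\delta(t)^2\|\mathbf v-\mathbf u\|\bigr)L(\mathbf u;t) \tag{3.1}$$

inside $I_i(\mathbf u)$. If $f_i(\mathbf u)>\lambda_0$, this maximum is attained at an interior point, and (3.1) gives $f_i(\mathbf u)<f_i(\mathbf v)$. Otherwise $f_i(\mathbf u)=\lambda_0\leqslant f_i(\mathbf v)$. This proves (e).

*A minimizer exists.* The $f_i$ are continuous on $X$, and $G(z)\geqslant\max_kz_k$. All the $l_k$ belong to a fixed finite-dimensional space of analytic functions. By compactness, there is a constant $C>0$ such that

$$\max_{t\in[a,b]}|S(t-\zeta)|^s|q(t)|\geqslant C\|q\|_{C^1[a,b]}$$

for every $q$ in that space and every $\zeta\in[a,b]$. Since $l_j(x_j)=1$ and $l_j(x_{j+1})=0$, it follows that $f(\mathbf x)\geqslant C/(x_{j+1}-x_j)$ for $0\leqslant j\leqslant n$. Thus $f$ attains its infimum $\lambda$ at some $\mathbf y\in X$.

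*Every minimizer equioscillates.* This is clear if $\lambda=\lambda_0$. Let $\lambda>\lambda_0$, put $J=\{i:f_i(\mathbf y)=\lambda\}$, and suppose that some index $m$ is not in $J$. Choose an open neighborhood $U$ of $\mathbf y$ on which $f_i>\lambda_0$ for $i\in J$ and $f_i<\lambda$ for $i\notin J$. Define

$$g_i(\mathbf x):=f_i(\mathbf x)\quad(i\in J),\qquad g_i(\mathbf x):=|I_i(\mathbf x)|\quad(i\notin J).$$

For distinct $\mathbf u,\mathbf v\in U$, the index $i$ of Theorem 2 satisfies $g_i(\mathbf u)<g_i(\mathbf v)$. Interchanging $\mathbf u$ and $\mathbf v$ gives an index $j$ with $g_j(\mathbf u)>g_j(\mathbf v)$. At least one of $i,j$ differs from $m$. So, as in [16, Theorem 2(c)], the continuous map $(g_i)_{i\ne m}:U\to\mathbb R^n$ is injective.

By invariance of domain, this map is open. Hence some $\mathbf x\in U$ satisfies $g_i(\mathbf x)<g_i(\mathbf y)$ for all $i\neq m$. Then $f(\mathbf x)<\lambda$, a contradiction.

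*Uniqueness when $\lambda>\lambda_0$.* For each $i$ choose an interior point $t_i$ of $I_i(\mathbf y)$ with $L(\mathbf y;t_i)=\lambda$. Apply (3.1) with $\mathbf u=\mathbf y$ and $\mathbf v=\mathbf x$. This gives (1.3) with

$$\gamma^*=\lambda\,\gamma(\mathbf y)\min_i\delta(t_i)^2,$$

and uniqueness follows.

*Uniqueness when $\lambda=\lambda_0$.* Since $\lambda>0$, we have $s=0$ and $\lambda=1$. For any minimizer $\mathbf x$, then, $|l_j|\leqslant1=l_j(x_j)$ on $[a,b]$. Hence

$$l_j'(x_j)=\sum_{k\ne j}\kappa(x_j-x_k)=0,\qquad j=1,\dots,n. \tag{3.2}$$

These equations say that $\mathbf x$ is a critical point of $\sum_{j<k}\log S(x_k-x_j)$, which is strictly concave on $X$. So $\mathbf x$ is its unique maximizer, the Fekete system. This completes (a).

Now let $\mathbf x\neq\mathbf y$. By (e) and the equioscillation of $\mathbf y$, some $i$ satisfies $f_i(\mathbf x)\leqslant\lambda$, with strict inequality if $\lambda>\lambda_0$. Together with (a), this proves (c) and the rest of (d). By (c), no $\mathbf x\neq\mathbf y$ equioscillates, which completes (b).

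We have already seen that $\lambda>\lambda_0$ when $s>0$. Finally, let $s=0$ and $G=G_p$ with $0<p<2$, and suppose that $\lambda=1$. By (3.2), as $\varepsilon\to0$,

$$|l_1(\mathbf y;y_1+\varepsilon)|^p=1+O(\varepsilon^2).$$

On the other hand, $l_0$ has a simple zero at $y_1$, so $|l_0(\mathbf y;y_1+\varepsilon)|^p\geqslant C'|\varepsilon|^p$ with $C'>0$. The sum of these two terms exceeds $1$ for small $\varepsilon\ne0$, a contradiction. ∎

3.3. *Proof of Theorem* 3. The first assertion was proved in 3.1 and 3.2. Let $\mathbf e$ be the equally spaced periodic system. If $G$ is cyclically invariant, then $\mathbf e$ equioscillates, and (a) follows from Theorem 1(b).

At the midpoint of $I_i(\mathbf e)$, the value of $|l_{i+k}(\mathbf e;\cdot)|$ is the right side of (1.6). So (b) follows from (1.4), applied once with $(\mathbf u,\mathbf v)=(\mathbf e,\mathbf x)$ and once with $(\mathbf u,\mathbf v)=(\mathbf x,\mathbf e)$. ∎

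3.4. *Proof of Theorem* 4. We work with $\operatorname{span}\{1,t^{1/m},t,t^M\}$, where $m,M\geqslant2$ are integers. Replacing $t$ by $t^m$ then gives the assertion with $m_1=m$ and $m_2=mM$.

For $0\leqslant x_1<x_2<x_3=1$, let $q_1,q_2,q_3$ be the fundamental functions of the Haar space $\operatorname{span}\{1,t,t^M\}$ at these three points. Put $Q=\sum|q_k|$, so that $Q\geqslant1$.

Fix $M$ and $\mathbf x\in X$, and put $\psi(t)=1-t^{1/m}$. The fundamental functions of the four-dimensional space are

$$l_0=\frac{\psi-\sum_k\psi(x_k)q_k}{1-\sum_k\psi(x_k)q_k(0)},\qquad l_k=q_k-q_k(0)\,l_0\quad(k=1,2,3).$$

We have $0\leqslant\psi\leqslant1$, and $\psi\to0$ locally uniformly on $(0,1]$ as $m\to\infty$. Hence $\psi\,(q_k-q_k(0))\to0$ uniformly on $[0,1]$. It follows that, uniformly on $[0,1]$,

$$l_0=\psi+o(1),\qquad l_k=(1-\psi)q_k+o(1),\qquad\sum_{k=0}^3|l_k|=\psi+(1-\psi)Q+o(1).$$

Since $Q$ is continuous and $Q\geqslant 1$,

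$$\lim_{m\to\infty}f_i(\mathbf x)=\max_{I_i(\mathbf x)}Q,\qquad i=1,2,3. \tag{3.3}$$

First take $x_1=0$ and $x_2=z:=1-M^{-1/2}$. Then

$$q_3=\frac{t^M-z^{M-1}t}{1-z^{M-1}},\qquad q_2=\frac{t-q_3}{z},\qquad q_1=1-q_2-q_3.$$

As $M\to\infty$, these differ uniformly by $o(1)$ from $t^M$, $t-t^M$ and $1-t$, which are nonnegative and have sum $1$. Fix $M$ so large that $\max_{[0,1]}Q<1.1$. By continuity, the same bound holds for $\mathbf u=(u_1,z)$ with some small $u_1>0$.

With this $M$, take $\mathbf v=(1-2\eta,1-\eta)$ and use the variable $\theta=(1-t)/\eta$. The three-dimensional space has the basis

$$1,\qquad\theta,\qquad\frac{(1-\eta\theta)^M-1+M\eta\theta}{\binom M2\eta^2},$$

whose last element tends to $\theta^2$ as $\eta\to0$. So $Q$ tends pointwise in $\theta$ to the Lebesgue function of quadratic interpolation at $\theta=0,1,2$. That function takes the values $7$, $5/4$, $5/4$ at $\theta=3,\,3/2,\,1/2$. These three points correspond to points of $I_1(\mathbf v)$, $I_2(\mathbf v)$, $I_3(\mathbf v)$, respectively.

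Fix $\eta$ so small that $\max_{I_i(\mathbf v)}Q>1.2$ for $i=1,2,3$. By (3.3), all sufficiently large $m$ give

$$\max_if_i(\mathbf u)<1.1<1.2<\min_if_i(\mathbf v).\qquad∎$$
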